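# A Sharp Low-Degree Pilot Threshold for General-Rank Bilinear Recovery of a Binary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BiG-VAMP algorithm of Akrout *et al.* aims to recover the factors of a noisy product $UV^\top$ at general rank. We study how much side information this takes when $U\in\{\pm1\}^{N\times r}$ is uniform and $V\in\mathbb R^{M\times r}$ is Gaussian. Suppose that $k$ rows of $U$ are revealed as pilots, and let $k_\star=\frac{\sqrt2}{3}r^{3/2}N^{-1/2}$.

For $N^{1/2+\epsilon}\le r\le N^{1-\epsilon}$ and $k\le k_\star$, no polynomial of degree $N^{c\epsilon}$ has squared correlation above $(3/2+o(1))k/r$ with a hidden bit, at any noise level. For $k\ge(1+\epsilon)k_\star$, an algorithm with $O(NMr)$ operations attains any prescribed positive bit error rate, provided that the signal-to-noise ratio (SNR) is bounded below, $r\ge\sqrt N$, and $r/\min(N,M)$ is small enough. The converse also applies at rank proportional to $N$, where $N^{1-\epsilon}$ pilots leave every low-degree estimator with vanishing correlation.

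## I. Introduction

### A. Background and related work

The data in this paper follow the bilinear model
$$Y=UV^\top+W\in\mathbb R^{N\times M}.\tag{1}$$
All entries of $U$, $V$ and $W$ are independent. Those of $U$ are uniform on $\{\pm1\}$, those of $V$ are $\mathcal N(0,1)$, and those of $W$ are $\mathcal N(0,\sigma^2)$. The SNR is thus $r/\sigma^2$. The receiver sees $Y$ and the first $k<N$ rows of $U$, called *pilot rows*. It must estimate the remaining *data rows*.

Akrout, Housseini, Bellili and Mezghani [1] developed BiG-VAMP to combine discrete priors with general rank, following earlier bilinear message passing [2], [3]. Model (1), without pilots, is one of their main examples. Their state evolution is formulated for $r$ proportional to $N$, but their Monte Carlo runs with a binary factor all have $r<1.2\sqrt N$. We ask how much help is needed to carry such performance to larger ranks.

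The scale $\sqrt N$ is known from related problems. Efficient independent component analysis in dimension $r$ uses about $r^2$ samples, and low-degree lower bounds support this requirement [4], [5]. At proportional rank, statistical physics indicates that the earlier message-passing equations omit relevant terms [6] and that factorization is algorithmically hard [7].

Side information can change the picture. Sources whose variances vary over several environments can be separated from linearly many samples [8]. Pilots are the usual side information in communications, where classical training uses at least $r$ of them [9].

The closest antecedent of our threshold is due to Richard and Montanari [10]. They showed that message passing for tensor PCA obeys a recursion with a power nonlinearity and succeeds once the side information exceeds a critical level. The same mechanism operates here. The main difficulty is the converse. All $r$ columns are binary, they act as one another's noise, and each has pilots, so joint estimation might do better than treating them separately. To our knowledge, neither the order nor the constant of the pilot threshold for (1) was known.

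### B. Contributions

Fix a data row $o$ and define
$$\rho_D=1-\min_{\deg f\le D}\mathbb E\,(f-u_{o1})^2,$$
where $f$ ranges over polynomials in $Y$ and all $kr$ pilot entries. Equivalently, $\rho_D$ is the largest squared correlation of such a polynomial with the hidden bit. Put
$$\theta=\frac{Nk^2}{r^3},\qquad \xi=\frac kr+\frac N{r^2}+r^{-1/3}.$$
Then $k\le k_\star$ means $\theta\le2/9$. In this range, let $\tau(\theta)\in[1,3/2]$ be the smallest positive root of $\tau=1+\frac23\theta\tau^3$.

**Theorem 1 (converse).** *There is an absolute constant $C$ such that, if $\theta\le2/9$, $D\ge2$ and $D^C\xi\le1$, then for every $M$ and every $\sigma\ge0$,*
$$\rho_D\le\frac kr\big(\tau(\theta)+D^C\xi\big).$$

**Theorem 2 (achievability).** *Fix $\theta_0>2/9$, $\eta>0$, and a positive lower bound on the SNR. There are $\beta_0>0$ and an algorithm with the following property. Whenever $\theta\ge\theta_0$ and $\sqrt N\le r\le\beta_0\min(N,M)$, it estimates $U$ with expected bit error rate at most $\eta$ in $O(NMr)$ arithmetic operations. The constants depend only on the three fixed quantities.*

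**Corollary 3 (exact value below the threshold).** *Let $r=\lfloor N^\alpha\rfloor$ with $1/2<\alpha<1$. Suppose that $r/M\to0$, $\sigma^2=O(r)$ and $\theta\to\theta_0\in(0,2/9)$. There is $c(\alpha)>0$ such that, for $D\to\infty$ with $D\le N^{c(\alpha)}$,*
$$\rho_D=(\tau(\theta_0)+o(1))\,k/r.$$

For $r=N^\alpha$, the attainable squared correlation thus jumps from $o(1)$ to nearly one at $k_\star$. For $r=\beta N$ with $\beta$ small, the critical pilot fraction is $\frac{\sqrt2}3\beta^{3/2}$, and the converse holds there up to degree $\beta^{-c}$. For any fixed $\beta$ and $k\le N^{1-\epsilon}$, it gives $\rho_D\le(1+o(1))k/r$ up to a degree that is a positive power of $N$.

Theorem 1 covers $c\log(1/\xi)$ iterations of any scheme whose updates are polynomials of bounded degree. Conditioning extends it to independent random initializations and sampling masks. It does not literally cover BiG-VAMP, whose updates include matrix inverses and $\tanh$.

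### Notation

We write $(n)_j=n(n-1)\cdots(n-j+1)$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. The map $\operatorname{Sym}$ averages a tensor over permutations of its indices. For a multiset $F$, $|F|$ counts elements with multiplicity, and $F!$ is the product of the factorials of the multiplicities. The cycle rank of a connected multigraph is its number of edges minus its number of vertices plus one. Constants $c,C$ may change from line to line.

## II. Background on low-degree estimation

Low-degree lower bounds for estimation were developed by Schramm and Wein [11]. We use duality, as Sohn and Wein did to obtain sharp thresholds in other models [12]. Call $g$ a *certificate* if $\mathbb E[fg]=\mathbb E[fu_{o1}]$ for every $f$ of degree at most $D$. It may depend on hidden variables. By Cauchy–Schwarz,
$$\rho_D\le\mathbb E g^2.\tag{2}$$

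Our certificate expresses a magnetization as a series in correlations, in the spirit of inverse Ising expansions [13]. Trees dominate this series, as they do in rank-one estimation [14]. The algorithm combines subgraph statistics and color coding [15] with the cubic iteration of FastICA [16].

We use four standard facts.

1. *Trees* [17]. There are $(\nu-2)!/\prod_j(d_j-1)!$ labelled trees on $\nu$ vertices with degrees $d_j$. There are $T_v=\frac{(3v)!}{v!(2v+1)!}$ ordered rooted trees with $v$ internal nodes, each having three children. With $\omega_v(\theta)=T_v(2\theta/3)^v$,
$$\sum_{v\ge0}\omega_v(\theta)=\begin{cases}\tau(\theta),&\theta\le2/9,\\ \infty,&\theta>2/9.\end{cases}\tag{3}$$
2. *Hermite polynomials.* We have $\mathrm{He}_d(x)=\mathbb E(x+\mathrm iZ)^d$ for $Z\sim\mathcal N(0,1)$. Moreover $\mathrm{He}_2(\pm1)=0$, $\mathrm{He}_4(\pm1)=-2$ and $|\mathrm{He}_d(\pm1)|\le d!$.
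3. *Hypercontractivity* [18]. A polynomial $f$ of degree $d$ in independent uniform signs and Gaussians satisfies $\mathbb Ef^6\le5^{3d}(\mathbb Ef^2)^3$.
4. *Random matrices* [19]. An $n\times m$ matrix of independent uniform signs or standard Gaussians has norm $O(\sqrt n+\sqrt m)$ with probability tending to one. If $r/M\to0$, then $\|V^\top V/M-I\|\to0$ in every $L^p$, $p<\infty$.

## III. The tree algorithm

### A. Description

Let $y_j\in\mathbb R^M$ be row $j$ of $Y/\sqrt M$. A batch of $n$ data rows defines the tensor
$$\mathcal T=-\frac1{2n}\sum_jy_j^{\otimes4}+\frac3{2n(n-1)}\sum_{j\ne j'}\operatorname{Sym}(y_j^{\otimes2}\otimes y_{j'}^{\otimes2}).\tag{4}$$
Contracting three indices gives a vector $\mathcal T(x_1,x_2,x_3)$. This costs $O(nM)$ operations, because the double sum factors once its diagonal is restored.

**Algorithm 1** (for column $a$, with parameters $\gamma,\eta'\in(0,1)$, $d$, and $L\ge2d+1$).

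1. Form $L$ pilot batches of size $n_{\rm p}=\lfloor k/L\rfloor$ and $L$ data batches of size $n=\lfloor(1-\gamma)N/L\rfloor$. Reserve further data batches of sizes $n_i=\lfloor\gamma N2^{-i-2}\rfloor$, $i\ge0$. All batches are disjoint.
2. Take an ordered ternary tree with $v\le d$ internal nodes. Assign distinct pilot batches to its leaves and distinct data batches to its internal nodes. A leaf outputs $n_{\rm p}^{-1}\sum_\kappa u_{\kappa a}y_\kappa$. An internal node applies its tensor (4) to the outputs of its children. Let $x_v$ be the root output, averaged over trees and assignments.
3. With $\theta'=(1-\gamma)\theta_0$ and $\Omega=\sum_{v\le d}\omega_v(\theta')$, set $x=\Omega^{-1}\sum_{v\le d}\omega_v(\theta')x_v$.
4. Put $R_i=4^{-i}\eta'\sqrt{N/r}$, and let $i_\star$ be the first index with $R_i<16$. For $i=0,\dots,i_\star$, replace $x$ by $\mathcal T(x,x,x)$, using reserved batch $i$.
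5. Return $\operatorname{sign}(Yx)$.

For fixed parameters, the cost is $O(NM)$ per column.

The parameters will depend only on $\theta_0$ and $\eta$. To prove Theorem 2, it suffices to bound the limiting error rate by $\eta/2$ along every sequence with
$$r\ge\sqrt N,\qquad r/\min(N,M)\to0,\qquad\sigma^2=O(r),\qquad\theta\to\theta_0.\tag{5}$$
Indeed, surplus pilots can be discarded, and the nonexistence of $\beta_0$ would produce a violating sequence. Under (5), $k/r\to0$ and $r/k^3\to0$.

### B. Moments of the tree statistics

Condition on $V$. By Fact 4, we may assume $\|V^\top V/M-I\|\to0$. Write $y_j=B\zeta_j$, where $B=[V,\ \sigma I]/\sqrt M$ and $\zeta_j$ consists of row $j$ of $U$ followed by $M$ standard Gaussians. The matrix $K=B^\top B$ satisfies
$$\|K\|=1+o(1),\qquad\operatorname{Tr}K^2=(1+o(1))r,\qquad\operatorname{Tr}K=O(r).\tag{6}$$
For $x\in\mathbb R^M$, put $s=B^\top x$, and let $w=V^\top x/\sqrt M$ be its first $r$ coordinates.

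Let $A$ be (4) with $\zeta_j$ in place of $y_j$, and let $Q_j=\zeta_j\zeta_j^\top-I$. Expanding gives
$$A=-\frac1{2n}\sum_j\mathbf H(\zeta_j)+\frac3{2n(n-1)}\sum_{j\ne j'}\operatorname{Sym}(Q_j\otimes Q_{j'}).$$
An entry of $\mathbf H(\zeta)$ is $\prod_b\mathrm{He}_{m_b}(\zeta_b)$, where $m_b$ is the multiplicity of index $b$. The first term therefore has mean $J=\sum_{b\le r}e_b^{\otimes4}$. Write $A=J+A'+A''$, with $A''$ the second term.

Centered entries of $\mathbf H$ have bounded variance and are uncorrelated unless they involve the same set of indices. The same holds for $Q_j$. Hence, for every deterministic tensor $T$,
$$\mathbb E\langle A',T\rangle^2\le C\|T\|^2/n,\qquad\mathbb E\langle A'',T\rangle^2\le C\|T\|^2/n^2.\tag{7}$$
Similarly, a leaf outputs $B(e_a+\ell)$, where $\ell$ is centered with covariance $(I-e_ae_a^\top)/n_{\rm p}$.

**Lemma 1.** *Assume (5) with any $\theta_0>0$. After Step 3,*
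$$\|\mathbb Ew-e_a\|\to0,\qquad\mathbb E\|w-\mathbb Ew\|_6^6\to0,\qquad\mathbb E\|s\|^2\le\frac{\Lambda+o(1)}\Omega\,\frac rk,$$
*where $\Lambda=L^{3d+1}/\big((L)_d(L)_{2d+1}\big)$.*

*Proof.* For one tree and one assignment, $s$ is a tensor contraction. It has $A$ at each internal node, $e_a+\ell$ at each leaf, and $K$ on each of its $3v+1$ edges, including the output edge. Split each node into its mean and its centered terms.

The centered tensors at different nodes are independent. So the second moment of each resulting term is at most the product of their covariance bounds times the squared norm of the remaining deterministic tensor. When all nodes carry $A'$ or $\ell$, this bound has order
$$N^{-v}k^{-2v-1}r^{3v+1}\asymp r/k.\tag{8}$$
Each use of $A''$ reduces it by a factor of order $N$.

*Terms containing means.* Consider a maximal connected cluster of nodes carrying their means, with $c$ internal nodes and $l$ leaves. It touches $3c+1$ edges, and $l\le2c+1$. The tensor $J$ has operator norm one as a map from one index to the other three. Reading the cluster outward from a leaf shows that it has squared norm $O(1)$, including its incident edges. If it has no leaf, reading it from an outer edge gives $O(\operatorname{Tr}K^2)=O(r)$.

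Relative to (8), the cluster thus contributes a factor of order
$$\frac{N^ck^l}{r^{3c+1}}\asymp\frac{k^{l-2c}}r\le\frac kr\quad(l\ge1),\qquad\frac{N^c}{r^{3c}}\asymp k^{-2c}\quad(l=0).\tag{9}$$
Both tend to zero.

*The leading term.* At every node, replace $A'$ by a symmetric Gaussian tensor whose entries at index tuples $\mathbf b,\mathbf b'$ have covariance $(4n)^{-1}\sum_{\pi\in S_4}\mathbf 1\{\mathbf b'=\pi\mathbf b\}$. Replace $\ell$ by an $\mathcal N(0,I/n_{\rm p})$ vector.

These replacements preserve the covariances among entries with four distinct indices, and among leaf coordinates other than $a$. The other entries contribute only $O(1/r)$ times (8), both before and after replacement. Indeed, equating two indices at a node replaces $(\operatorname{Tr}K^2)^2$ by $\sum_b(K^2)_{bb}^2=O(r)$. Fixing a leaf index replaces $\operatorname{Tr}K^2$ by $O(1)$.

Two Gaussian contractions are orthogonal unless they use the same batches. In particular, different values of $v$ are orthogonal. For equal $v$, each bijection between internal nodes and between leaves arises with probability $1/((L)_v(L)_{2v+1})$.

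Expanding the covariances joins the edges of the two trees into loops. A loop of length $2j$ contributes $\operatorname{Tr}K^{2j}=O(r)$. The maximal number $3v+1$ of loops occurs exactly for root-preserving isomorphisms. Each ordered tree has $6^v$ isomorphisms onto ordered trees. Consequently,
$$\mathbb E\|B^\top x_v\|^2\sim\frac{6^vr^{3v+1}}{T_v(4n)^vn_{\rm p}^{2v+1}(L)_v(L)_{2v+1}}\le\frac{\Lambda+o(1)}{\omega_v(\theta')}\,\frac rk.$$
Cross terms between different $v$ are $o(r/k)$. This proves the third claim.

*Individual coordinates.* Contract the output edge with $e_b$, and consider a term with at least one centered node. If the root is centered, the output edge contributes $O(1)$ instead of $O(r)$. Otherwise the root cluster has $l\le2c$ and squared norm $O(1)$, so it contributes a factor $O(1/r)$ as in (9). Hence $\operatorname{Var}(w_b)=O(1/k)$. Fact 3 gives $\mathbb E\|w-\mathbb Ew\|_6^6=O(r/k^3)\to0$.

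Finally, $\mathbb Ew$ is obtained from copies of $e_a$ by boundedly many entrywise triple products and multiplications by $V^\top V/M$. Its distance from $e_a$ therefore tends to zero. ∎

### C. From weak to accurate recovery

*Proof of Theorem 2.* Choose $\gamma$ so that $\theta'>2/9$, and fix a small $\epsilon\le1/10$. Positive rescalings of $x$ do not affect the output. We may thus normalize $w_a=1$ whenever $w_a>0$. We claim that, with probability as close to one as desired, the input of every round $i\le i_\star$ satisfies
$$w_a=1,\qquad\|w-e_a\|_6\le\epsilon,\qquad\|s\|^2\le R_i.\tag{10}$$

By (3), $\Omega\to\infty$ as $d\to\infty$. Also $r/k\asymp\sqrt{N/r}$. Given any $\eta'$, take $d$ large and then $L$ so large that $\Lambda\le2$. Lemma 1 and Markov's inequality give (10) for $i=0$, with arbitrarily small failure probability.

Assume (10) at round $i$. The batch is fresh, so the new vector is
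$$s^+=K(w^{\odot3},0)+z,\qquad\|w^{\odot3}-e_a\|\le\epsilon^3,$$
where $w^{\odot3}$ is the entrywise cube and $z$ is conditionally centered. By (6), (7) and Fact 3,
$$\mathbb E\|z\|^2\le\frac{CrR_i^3}{n_i}\le\frac{C\eta'^2}\gamma8^{-i}R_i,\qquad\sum_{b\le r}\mathbb Ez_b^6\le Cr\Big(\frac{R_i^3}{n_i}\Big)^3\le\frac{C\,8^{-i}}{\gamma^3\sqrt r}.$$
The last inequality uses $R_0\le\sqrt r$.

Summing over rounds, outside an event of probability $C\eta'^2/\gamma+o(1)$ we always have $\|z\|^2\le R_i/100$ and $\|w^+-e_a\|_6\le2\epsilon^3$. For $R_i\ge16$, normalization then gives
$$\|s^+\|\le1.01\big(1.01+\sqrt{R_i}/10\big)\le\sqrt{R_i}/2,$$
and (10) holds at round $i+1$. Taking $\eta'$ small proves the claim.

In the last round, $R_{i_\star}<16$ and $n_{i_\star}\ge c\gamma N/\sqrt{R_0}\gg r$. The fluctuation of the new $x$ has second moment $O(\operatorname{Tr}K/n_{i_\star})=o(1)$. Hence $\|x-Ve_a/\sqrt M\|\le2\epsilon^3$, except with a further probability $o(1)$.

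By Fact 4, $\|U\|\le C\sqrt N$ and $\|W\|/\sqrt M=o(\sqrt N)$ with probability tending to one. Therefore
$$\|Yx/\sqrt M-Ue_a\|^2\le(C\epsilon^6+o(1))N.$$
Each sign error contributes at least one to the left side. Choosing $\epsilon$ and the failure probabilities small makes the expected error rate at most $\eta/2$. ∎

## IV. State evolution and the converse

The scalar recursion underlying the threshold is
$$m\longmapsto\frac kr+\frac{2N}{3r}\,m^3.\tag{11}$$
For $k\ge1$, it has a positive fixed point exactly when $\theta\le2/9$, and the smallest one is $\tau(\theta)k/r$. We show that low-degree estimators cannot exceed this value to leading order.

### A. A generating function for the estimators

Condition on the pilots of column 1. All bounds below are uniform in their values. Let $\mathbf u_1,\dots,\mathbf u_r$ be the columns of $U$. For a column $\mathbf u$, write $\mathbf u^A=\prod_{j\in A}u_j$.

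Call a pair of distinct rows a *link* if it contains a data row. Call a nonempty set of pilot rows a *block*. A multiset $F$ of links is a multigraph, with degrees $d_F(j)$. Put $G=UU^\top$ and $G^F=\prod_{\{i,j\}\in F}G_{ij}$.

Let $\mathcal V$ be the span of the products $G^F\chi$, where $|F|\le D$ and $\chi$ depends on the pilots of at most $D-|F|$ of the columns $2,\dots,r$. Given $U$, the matrix $Y$ is centered Gaussian with covariance affine in $G$. Also $G_{jj}=r$, and an entry of $G$ between two pilot rows is a sum of functions of single pilot columns. By Wick's formula, $\mathbb E[f\mid U]\in\mathcal V$ whenever $\deg f\le D$.

Introduce formal variables $t_e$ for links and $z_S$ for blocks, and set
$$\varphi(\mathbf u)=\sum_F\frac{t^F}{F!}\prod_{j\ \rm data}\mathrm{He}_{d_F(j)}(u_j)\prod_{\kappa\ \rm pilot}u_\kappa^{d_F(\kappa)},\qquad\psi(\mathbf u)=1+\sum_Sz_S\mathbf u^S.$$
By Fact 2, the coefficient of $t^F/F!$ in $\prod_b\varphi(\mathbf u_b)$ is $\Psi_F=e^{-\Delta/2}G^F$. Here $\Delta$ is the Laplacian in the entries of the data rows, applied before restriction to $\{\pm1\}$.

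By the chain rule, $\Delta$ maps a polynomial in the entries of $G$ to one of lower degree. Thus $\Psi_F\chi-G^F\chi$ is a combination of generators of $\mathcal V$ with fewer links. By induction, the products $\Psi_F\chi$ span $\mathcal V$.

After symmetrization over columns $2,\dots,r$, these products lie in the span of the coefficients of total degree at most $D$ in
$$\Phi=\varphi(\mathbf u_1)\prod_{b=2}^r\varphi(\mathbf u_b)\psi(\mathbf u_b).$$
Hence a function $g(U)$ that is symmetric in those columns is a certificate if $\mathbb E[(u_{o1}-g)\Phi]$ has no terms of degree at most $D$.

For a link or block $A$, define the formal series
$$c_A=\mathbb E[\mathbf u^A\varphi\psi]/\mathbb E[\varphi\psi],$$
with $\mathbf u$ uniform. It has no constant term. Set $c_\emptyset=1$.

For a multiset $H=\{A_1,\dots,A_n\}$ of links and blocks, let $g_H$ be the average of $\prod_i\mathbf u_{b_i}^{A_i}$ over distinct $b_1,\dots,b_n\in\{2,\dots,r\}$. Independence of the columns and orthogonality of characters give
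$$\mathbb E[g_H\Phi]=c^H\,\mathbb E\Phi,\qquad\mathbb E[g_Hg_{H'}]=\mathbf 1\{H=H'\}\frac{H!}{(r-1)_{|H|}}.$$
We will construct an expansion
$$\mathbb E[u_{o1}\Phi]/\mathbb E\Phi=\sum_Ha_Hc^H.\tag{12}$$
Then $g=\sum_{|H|\le D}a_Hg_H$ is a certificate, and (2) yields
$$\rho_D\le\frac1{1-D^2/r}\sum_{|H|\le D}\frac{a_H^2H!}{r^{|H|}},\tag{13}$$
with the right side averaged over the pilots of column 1.

### B. Construction of the expansion

Let $e$ be a link or the singleton $\{o\}$. Let $\partial(F+e)$ be the set of pilot rows of odd degree in $F+e$. Define coefficients $\alpha_{e,F}$ by
$$\frac{\mathbb E[\mathbf u^e\varphi\mid\text{pilots}]}{\mathbb E[\varphi\mid\text{pilots}]}=\sum_F\alpha_{e,F}\,t^F\mathbf u^{\partial(F+e)}.\tag{14}$$
Expanding the denominator gives
$$\alpha_{e,F}=\sum_{m\ge0}(-1)^m\sum_{\substack{F=F_0+\dots+F_m\\F_i\ne\emptyset}}\frac{\pi_e(F_0)}{F_0!}\prod_{i=1}^m\frac{\pi_\emptyset(F_i)}{F_i!}.\tag{15}$$
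Here $\pi_e(F)=\prod_{j\ \rm data}\mathrm{He}_{d_F(j)}(1)$ if the data rows of odd degree in $F$ are exactly those in $e$, and $\pi_e(F)=0$ otherwise. Call the $F_i$ *parts*. We need two properties.

- **(P1)** In a nonzero term of (15), the data rows of $e$ have odd degree in $F$. Every other data row has even degree at least four in each part that it touches. This follows from $\mathrm{He}_2(1)=0$.
- **(P2)** If $\alpha_{e,F}\ne0$, then $F+e$ is connected. To see this, set the variables outside $F$ to zero. Any component not containing $e$ contributes the same factor to the numerator and denominator of (14).

Since $\psi$ depends only on pilots, (14) implies $c_e=\sum_F\alpha_{e,F}t^Fc_{\partial(F+e)}$ for each link $e$. Separating the term $F=\{e\}$ gives
$$t_e=c_e-\sum_{F\ne\{e\}}\alpha_{e,F}\,t^Fc_{\partial(F+e)}.\tag{16}$$
Every nonzero term in this sum has at least two nonconstant factors. Indeed, if $|F|=1$ and $F\ne\{e\}$, then (P1) forces $\partial(F+e)\ne\emptyset$.

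The left side of (12) is (14) for $e=\{o\}$, evaluated at the pilots of column 1. Apply (16) repeatedly to every factor $t_e$. The remaining terms have ever higher order, so the procedure converges formally and produces (12).

Call the choice of a term from the sum in (16) a *substitution*. A *history* records the initial graph, the substitutions in a fixed traversal order, and one term of (15) for each coefficient used. We retain only nonzero coefficients and nonzero terms. Then $a_H$ is the sum of the weights of the histories ending in $H$.

### C. Counting histories

Suppose that a monomial has $n$ factors. Suppose that its links and blocks cover $v$ data rows other than $o$, and $p$ pilot rows. Define
$$\lambda=n-v-p,\qquad\mu=2n-4v-p-1,\qquad\delta=\lambda+\mu.$$
These quantities measure the departure from a ternary tree. They satisfy
$$p=2v+1+\mu-2\lambda,\qquad\frac{N^vk^p}{r^n}=\frac kr\,\theta^v\Big(\frac kr\Big)^\mu\Big(\frac r{k^2}\Big)^\lambda.\tag{17}$$

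**Lemma 2.** *Every history has $p\ge1$, $\lambda\ge0$, $\mu\ge0$, and at most $\delta$ substitutions.*

*Proof.* Let $h$ count the blocks and $l$ the links that contain a pilot. Counting link endpoints gives $\mu=\mu_1+\mu_2+h$, where
$$\mu_1=d(o)-1+\sum_{j\ne o}(d(j)-4),\qquad\mu_2=l+h-p.$$
The sum runs over the covered data rows.

The initial graph is connected, so $\lambda\ge0$. Property (P1) gives $\mu_1\ge0$, and $\mu_2\ge0$ because each link contains at most one pilot. Since $o$ is the only data row of odd degree, $p\ge1$.

Consider a substitution of $F$ for $e$, and put $\iota=\mathbf 1\{\partial(F+e)\ne\emptyset\}$. No row disappears: the data rows of $e$ occur in $F$, and a pilot of $e$ occurs in $F$ or in the new block. By (P1), no data degree decreases, and new data rows have degree at least four. So $\mu_1$ does not decrease.

The change in $\mu_2$ is
$$\#\{\text{links of }F\text{ containing a pilot}\}-\#\{\text{new pilots}\}+\iota-\mathbf 1\{e\text{ contains a pilot}\}.$$
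This is nonnegative, since a pilot of $e$ either uses a link of $F$ or forces $\iota=1$.

Let $\varrho$ be the cycle rank of $F+e$. Both endpoints of $e$ were already present, so $\lambda$ increases by at least $\varrho-1+\iota$. If $\iota=0$, all degrees of $F+e$ are even, and $\varrho\ge1$. Hence $\lambda$ does not decrease.

Suppose that $\delta$ is unchanged. Then $\iota=0$ and $\varrho=1$, so $F+e$ is a cycle. A data row of the cycle outside $e$ would violate (P1). A pilot outside $e$ would use two links and increase $\mu_2$. Thus $F=\{e\}$, which is excluded. Every substitution therefore increases $\delta$ by at least one. ∎

**Lemma 3.** *Fix $v,p,n$ with $n\le D$ and $\delta\ge1$. The monomials with these parameters satisfy*
$$\sum_Ha_H^2H!\le D^{C\delta}(9/2)^vN^vk^p.$$

*Proof.* For a history with $q\le\delta$ substitutions, let $\Gamma$ consist of all links ever created, including those later replaced. It is connected, has the same $v+p+1\le D+1$ vertices as $H$, and has $n-h+q$ edges. Its cycle rank is $\lambda-h+q\le2\delta$. Note also that $\delta\le3D$.

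Data rows other than $o$ have degree at least four in $\Gamma$. All other vertices have degree at least one. Call a vertex *regular* if it attains this minimum. The total excess degree is $\mu-2h+2q\le3\delta$. Hence there are at most $3\delta$ irregular vertices, and their degrees sum to at most $15\delta$.

*Histories with a given $\Gamma$.* When a data row other than $o$ first appears, it has degree at least four in one part. If it is regular, all its edges therefore lie in that part.

Group the edges into the classes generated by sharing such a regular vertex. Each class lies within one part. If there is more than one class, connectivity forces each to touch an irregular vertex. So there are at most $15\delta$ classes.

A history is determined by the step and part of each class, together with the edge replaced at each substitution. Thus $\Gamma$ admits at most $D^{C\delta}$ histories.

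*Size of $a_H$.* In the weight of a history, each regular data row other than $o$ contributes a factor of modulus two. The irregular vertices contribute at most $(15\delta)!$ in total. Each weight is therefore at most $2^vD^{C\delta}$ in modulus.

Given $H$, the graph $\Gamma$ is obtained from its links by adding at most $\delta$ edges on its vertex set. Hence
$$|a_H|\le2^vD^{C\delta}.\tag{18}$$
There are at most $2\delta$ repeated copies of links and at most $\delta$ blocks, so $H!\le D^{3\delta}$.

*Number of graphs.* There are at most $N^vk^p/(v!\,p!)$ vertex sets. On each, $\Gamma$ is a spanning tree with at most $2\delta$ added edges. All but $7\delta$ vertices have their regular degree in this tree, leaving at most $D^{C\delta}$ possible degree sequences. By Fact 1, each sequence belongs to at most $(v+p)!/6^{v-7\delta}$ trees.

The number of graphs, and thus of monomials $H$, is at most
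$$D^{C\delta}N^vk^p\,6^{-v}\binom{v+p}v\le D^{C\delta}(9/8)^vN^vk^p.$$
Here we used $\binom{v+p}v\le3^v(3/2)^p$ and $p\le2v+1+\delta$. Multiplying by the bounds on $a_H^2$ and $H!$ proves the lemma. ∎

### D. The fixed point as a bound

*Proof of Theorem 1.* If $k=0$, Lemma 2 leaves no histories, and $\rho_D=0$. Assume $k\ge1$.

If $\delta=0$, there are no substitutions, and $H$ is a tree. Its leaves are $o$ and $2v+1$ pilots, and its $v$ other vertices have degree four. There is only one part, so $|a_H|=2^v$. By Fact 1, the number of these trees is at most
$$\frac{N^vk^{2v+1}}{v!(2v+1)!}\cdot\frac{(3v)!}{6^v}.$$
Their contribution to the sum in (13) is at most $\frac kr\sum_v\omega_v(\theta)=\frac kr\tau(\theta)$.

For the remaining terms, put $\bar k=\min\{k_\star,\max(k,r^{2/3})\}$. Then
$$k\le\bar k,\qquad\frac{9N\bar k^2}{2r^3}\le1,\qquad\frac{\bar k}r\le\xi,\qquad\frac r{\bar k^2}\le5\xi.$$
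Since $p\ge1$, we have $k^p\le k\bar k^{p-1}$. Lemma 3 and (17), applied with $\bar k$, bound their contribution by
$$\frac kr(D+1)\sum_{\substack{\lambda,\mu\ge0\\\lambda+\mu\ge1}}(5D^{C_1}\xi)^{\lambda+\mu}$$
for an absolute constant $C_1$. If the constant in the theorem is large enough, the series converges, and the display is at most $\frac krD^{C_2}\xi$ for an absolute $C_2$. The prefactor in (13) is $1+O(D^2\xi)$. The theorem follows. ∎

*Proof of Corollary 3.* Theorem 1 gives the upper bound. For the lower bound, run Steps 1–3 with $a=1$, keeping row $o$ out of the batches. Then $f=\langle y_o,x\rangle$ is a polynomial of degree at most $8d+3$, with
$$\mathbb E[fu_{o1}]=\mathbb Ew_1,\qquad\mathbb Ef^2=\mathbb E\|s\|^2.$$
The conditional bounds in the proof of Lemma 1 grow at most polynomially in $\|K\|$ and $\operatorname{Tr}K^2/r$. These have bounded moments of every order, so the limits may be averaged over $V$. Hence $\liminf(r/k)\rho_D\ge\Omega/\Lambda$. Let $L\to\infty$, then $\gamma\to0$, and then $d\to\infty$. Equation (3) completes the proof. ∎

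## V. Conclusion

For a binary and a Gaussian factor, with rank $N^\alpha$, $1/2<\alpha<1$, fixed SNR and $M\gg r$, the low-degree pilot threshold is $\frac{\sqrt2}3r^{3/2}N^{-1/2}$. Above it, accurate recovery costs as much as a bounded number of BiG-VAMP iterations and uses a vanishing fraction of the $r$ pilots of classical training. Below it, joint processing of all columns by a low-degree polynomial cannot beat the fixed point of (11) to leading order.

The converse concerns polynomials and uniformly random pilots. It is not a lower bound for all efficient algorithms, and lattice methods do beat low-degree predictions in related noiseless problems [20]. We have not treated designed pilots, nonlinear output channels, or the exact threshold when $r/N$ is not small.
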